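# Second-Order Guarantees in Federated Learning without Noise Conditions: Random Sampling Matches the Best Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging is known to escape saddle-points in polynomial time when its gradient noise excites the directions of negative curvature. The noise it generates by sampling agents and data need not do so, and in over-parameterized models this noise has low rank. For analytic losses, we determine up to polynomial factors when it is enough. With a small constant step-size, federated averaging stalls only at points where every fair schedule of agents and samples stalls, including schedules designed with full knowledge of the losses. We then show that saddle-points of this kind are exceptional. After an exponentially small random shift and tilt of the sample losses, the unmodified algorithm returns a second-order stationary point in polynomial time, provided that an epoch lasts at least logarithmically many rounds. Neither injected noise nor random initialization is needed. Plain stochastic gradient descent is a special case.

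## 1. Introduction

Federated algorithms are random by construction. The server samples agents, agents sample data, and some of the requested work is never completed. Since random perturbations help gradient methods leave saddle-points, it is natural to ask whether this built-in randomness already ensures second-order stationarity. Existing efficiency guarantees assume that the noise points in the right directions. In this work we remove that assumption.

Consider $K$ agents, each holding $B$ samples with losses $Q_{k,b}$, and the problem of minimizing over $w\in\mathbb R^M$:
$$J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)\triangleq\frac1B\sum_{b=1}^B Q_{k,b}(w).\tag{1}$$
Vlaski, Rizk and Sayed [1] give a second-order guarantee for federated averaging (FedAvg) [2] when the covariance of each agent's gradient noise satisfies the persistent noise condition
$$R_{s,k}(w)\ge\sigma_\ell^2 I\quad\text{for all }w.\tag{2}$$
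They also compute the covariance contributed by random participation, which their lower bound then discards. For problem (1), all sampling noise lies in the span of the $KB$ sample gradients. When $KB<M$, condition (2) therefore fails at every point unless noise is added on purpose.

We establish two results for analytic losses.

- **A necessary and sufficient condition (Theorem 1).** Call a point a *trap* if no fair schedule of agents and samples can move away from it in a given time. FedAvg returns a trap after polynomially many rounds, and it does not leave a trap within that given time. Thus a single escaping schedule, among exponentially many, is enough to keep random sampling from stalling.
- **The condition holds generically (Theorem 2).** Suppose an epoch lasts at least $\log_2M+2$ rounds. Outside an exponentially small set of shifts and tilts of the losses, no point of significant negative curvature is a trap, and FedAvg has a polynomial second-order guarantee.

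### 1.1. Related Works

Polynomial-time guarantees for stochastic gradient methods on general losses fall into two groups. The first injects perturbations, in centralized [3–6] or federated [7, 8] algorithms. The second assumes that the natural noise is dispersive, or has a component of definite size along negative curvature [1, 9–11]. These works give far better exponents than ours when they apply. Section 4 shows that the correlated negative curvature condition of [9] can fail for generic data.

Without noise conditions, saddle-points are avoided asymptotically from almost every initialization. This is known for deterministic methods [12, 13], and was recently proved for stochastic methods with vanishing step-sizes by Qiu, Ma, Milzarek and Zhang [14], who also emphasize the low rank of finite-sum noise. These results carry no time bound, and randomly initialized gradient descent can need exponential time [15]. Beneventano [16] shows that reshuffling moves away from a given saddle-point under a condition on the sample gradients and Hessians there. Sets that are invariant under every sample, and hence confine the iterates, are studied in [17]. We are not aware of an earlier polynomial-time characterization, or of a polynomial smoothed analysis in the sense of [18], for sampling noise of arbitrary rank. Generic tilts appear in [19], together with an excitation condition and for asymptotic statements.

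Theorem 1 can be read as a discrete and quantitative relative of the support theorem for diffusions [20]. Its proof combines the entropy method for random walks [21, 22], Carleman linearization [23], a Lyapunov–Perron construction (also used in [14]), and the Remez inequality of [24]. Theorem 2 uses the thin stuck region of [4] and a squaring argument in the spirit of Bourgain's work on Besicovitch sets [25].

## 2. Algorithm Formulation

### 2.1. The Federated Averaging Scheme

In round $i$, the server draws a set $\mathcal N_i$ of $L$ agents uniformly at random. Each of them sets $\boldsymbol w_{k,0}=\boldsymbol w_{i-1}$ and attempts $E$ local steps:
$$\boldsymbol w_{k,e}=\boldsymbol w_{k,e-1}-\frac{\mu}{\gamma E}\,\mathbb 1_{k,e}\,\nabla Q_{k,\boldsymbol b_{k,e}}(\boldsymbol w_{k,e-1}).\tag{3}$$
The sample index $\boldsymbol b_{k,e}$ is uniform. The indicator $\mathbb 1_{k,e}$ equals one with probability $\gamma\in(0,1]$ and models straggling. All draws are independent. The server then forms
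$$\boldsymbol w_i=\frac1L\sum_{k\in\mathcal N_i}\boldsymbol w_{k,E}.\tag{4}$$
This is the recursion of [1] for empirical risks, equal weights and common local parameters. For $L=E=\gamma=1$ it is stochastic gradient descent.

### 2.2. A General Scheduling Framework

We call the outcome of all draws in one round a *pattern*. A pattern $a$ has probability $q_a>0$ and determines a map $F_a$, so that $\boldsymbol w_i=F_{\boldsymbol a_i}(\boldsymbol w_{i-1})$. Put $q=\min_aq_a$. Let $n_{k,b}(a)$ count the completed steps on sample $(k,b)$, and define the *duration* $t_a$ by
$$\eta\triangleq\frac{\mu}{\gamma EL},\qquad t_a\triangleq\eta\sum_{k,b}n_{k,b}(a).\tag{5}$$
A *schedule*, or word, is a finite sequence of patterns. Counts and durations add along it. A schedule is **fair** if, in each of its prefixes, the counts of any two samples differ by at most $\mu^{-3/4}$. Fairness ensures that the schedule optimizes $J$, rather than a reweighted objective.

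**Example 1 (Independent Sampling).** Over $O(1/\mu)$ rounds of (3)–(4), the counts fluctuate by $O(\mu^{-1/2})$. The schedule drawn by FedAvg is therefore fair with high probability. ∎

**Example 2 (Epochs).** Any schedule that uses every sample once per epoch is fair. This includes cyclic participation and random reshuffling. ∎

**Example 3 (Clairvoyant Server).** A server that knows all losses may search over all orderings of all future epochs, and may favor chosen samples for up to $\mu^{-3/4}$ steps. The result is still fair. ∎

**Definition (Trap).** A point $w$ is a *$\kappa$-trap* if every fair schedule of at most $\kappa/\mu$ rounds, started at $w$, stays within distance $1/\kappa$ of $w$.

We write $\mathbb B(w,r)$ for a closed Euclidean ball and impose two conditions.

**Assumption 1 (Analytic Losses).** *Each $\nabla Q_{k,b}$ extends holomorphically to $\{x+\mathrm iy:\|x\|<D+3,\ \|y\|<R\}$, where its norm is at most $U$.*

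**Assumption 2 (Confinement).** *The initialization satisfies $\|w_0\|\le D$, and $J(w)\ge J(w_0)+1$ whenever $D\le\|w\|\le D+1$.*

Assumption 1 covers polynomial losses, and networks with analytic activations under the square or cross-entropy loss. It does not require the agents to be similar. Assumption 2 holds for any coercive $J$ once $D$ is large enough.

We measure the size of the problem by one integer
$$\kappa\ge\max\{C,\,M,\,K,\,B,\,E,\,D,\,U,\,1/R,\,1/\gamma,\,1/q\},\tag{6}$$
where $C$ is a sufficiently large absolute constant, and consider step-sizes
$$e^{-\kappa}\le\mu\le\kappa^{-C}.\tag{7}$$
Every sufficiently small $\mu$ is covered, since $\kappa$ may be increased to $\lceil\log(1/\mu)\rceil$. For fixed $L,E,\gamma$, the quantity $1/q$ is polynomial in $K$ and $B$. For stochastic gradient descent it equals $KB$.

## 3. Performance Analysis

### 3.1. A Recursion of Near-Identity Maps

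Let $V_a=\mathrm{id}-F_a$. During a round, a local iterate moves by at most $LUt_a$. Cauchy's estimates then give an absolute integer $c$ such that, with $\beta=\kappa^c$, the following holds on $\{x+\mathrm iy:\|x\|\le D+2,\ \|y\|\le R/2\}$. The first three derivatives of every $Q_{k,b}$ are bounded by $\beta$, and
$$\|V_a\|_{C^1}\le\beta t_a,\qquad\Big\|V_a-\eta\sum_{k,b}n_{k,b}(a)\nabla Q_{k,b}\Big\|_{C^1}\le\beta t_a^2,\qquad t_a\le\kappa\mu.\tag{8}$$

Fix a smooth radial cutoff $0\le\chi\le1$ that equals one on $\mathbb B(0,D+1)$ and vanishes outside $\mathbb B(0,D+2)$. In Lemmas 1–2 and the proof of Theorem 1 we replace $V_a$ by $\chi V_a$, enlarging $c$ so that the first bound in (8) persists on $\mathbb R^M$. Each $F_a$ is then a diffeomorphism preserving $\mathbb B(0,D+2)$, and the algorithm is unchanged while it remains in $\mathbb B(0,D+1)$.

Since $\eta\,\mathbb E\,n_{k,b}(\boldsymbol a)=\mu/(KB)$, we obtain a decomposition analogous to that of [1]:
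$$\boldsymbol w_{i+1}=\boldsymbol w_i-\mu\chi(\boldsymbol w_i)\nabla J(\boldsymbol w_i)-\mu\boldsymbol s_{i+1}-\mu\boldsymbol d_{i+1}.\tag{9}$$
Here $\boldsymbol s_i$ is a martingale difference, $\|\boldsymbol s_i\|\le2\beta\kappa$ and $\|\boldsymbol d_i\|\le\beta\kappa^2\mu$.

The analysis uses the scales
$$p=\beta\kappa^3,\quad P=8\kappa p,\quad T=\beta\kappa^7,\quad r=T^{-10},\quad h=T^{-40},\quad m=T/h,\quad N=\lceil2T/\mu\rceil.\tag{10}$$
By (7), any fixed power of $T$ is negligible against any fixed positive power of $1/\mu$ once $C$ is large. We use this without further comment.

### 3.2. Comparison Bounds

We say that FedAvg **stalls** at $w$ if $\|w\|\le D$, $\|\nabla J(w)\|\le r^2$, and the recursion started at $w$ remains in $\mathbb B(w,r/16)$ for $N$ rounds with probability at least $1-1/(32m)$.

A prescribed schedule may have probability as small as $q^{\kappa/\mu}$, so stalling says nothing about it directly. We first show that stalling survives short prescribed insertions. Put $n=\lfloor h/\mu\rfloor$ and $n'=\lceil\mu^{-1/2}\rceil$. Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_m$ be independent blocks of independently drawn patterns. Each has length $n$, except that $\boldsymbol\omega_1$ has a uniformly random length in $\{n,\dots,n+n'-1\}$.

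**Lemma 1 (Insertion).** *Suppose FedAvg stalls at $w$. Fix any words $u_1,\dots,u_m$ of total length at most $\mu^{-1/8}$. With probability at least $15/16$, the trajectory from $w$ under $\boldsymbol\omega_1u_1\cdots\boldsymbol\omega_mu_m$ stays in $\mathbb B(w,r/2)$.*

*Proof.* Appendix A. ∎

Analyticity allows us to extrapolate in the number of inserted copies of each pattern. Negative numbers of copies erase the random blocks, and large positive numbers write any fair schedule in their place.

**Lemma 2 (Comparison).** *If FedAvg stalls at $w$, then $w$ is a $\kappa$-trap.*

*Proof.* Appendix B. ∎

To describe generic instances, take arbitrary nominal losses $Q^\circ_{k,b}$, and shift and tilt them:
$$Q_{k,b}(w)=Q^\circ_{k,b}(w-c_{k,b})+z_{k,b}^{\mathsf T}w.\tag{11}$$
This translates the graph of each sample gradient. Let $\theta\in\mathbb R^{2KBM}$ collect the vectors $c_{k,b},z_{k,b}$, and let $\Theta_j$ be the set of $\theta$ for which they all have norm at most $j$.

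**Lemma 3 (Saddle Traps Are Exceptional).** *Suppose Assumption 1 holds for all $\theta\in\Theta_2$. Suppose $L$ divides $K$, $E$ divides $B$, and the number of rounds per epoch satisfies*
$$S\triangleq\frac{KB}{LE}\ge\log_2M+2.$$
*Let $\bar\kappa=\beta\kappa^{10}$ and $e^{-\kappa}\le\mu\le\bar\kappa^{-C}$. Let $\mathcal Z$ be the set of $\theta\in\Theta_1$ for which some $\bar\kappa$-trap $w\in\mathbb B(0,D)$ has $\lambda_{\min}(\nabla^2J(w))\le-1/\kappa$. Then $\mathcal Z$ has volume at most $e^{-\kappa^5}$.*

*Proof.* Appendix C. ∎

### 3.3. Second-Order Guarantees

The *output after $i^o$ rounds* is an iterate chosen uniformly from $\boldsymbol w_0,\dots,\boldsymbol w_{i^o-1}$.

**Theorem 1.** *There are absolute constants $C_0,C$ such that, under Assumption 1 and (6)–(7), the following statements hold.*

*(a) If Assumption 2 holds, then with probability at least $1-1/\kappa$ the output after $i^o=\lceil\kappa^{C_0}/\mu\rceil$ rounds is a $\kappa$-trap in $\mathbb B(0,D)$ with gradient norm at most $1/\kappa$.*

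*(b) Started at a $\kappa$-trap, FedAvg remains within distance $1/\kappa$ of it for $\kappa/\mu$ rounds, with probability at least $1-1/\kappa$.*

*Proof.* (a) Take $\kappa^{C_0}=T^{67}$. From (8)–(9),
$$J(\boldsymbol w_{i+1})\le J(\boldsymbol w_i)-\mu\chi(\boldsymbol w_i)\|\nabla J(\boldsymbol w_i)\|^2-\mu\nabla J(\boldsymbol w_i)^{\mathsf T}\boldsymbol s_{i+1}+T^3\mu^2.\tag{12}$$
Call round $i$ *active* if $\|\boldsymbol w_i\|\le D$ and FedAvg does not stall at $\boldsymbol w_i$. We claim that in an active round
$$\mathbb E\{\mathcal E_i\mid\boldsymbol w_i\}\ge T^{-63},\qquad\mathcal E_i\triangleq\mu\sum_{j=i}^{i+N-1}\chi(\boldsymbol w_j)\|\nabla J(\boldsymbol w_j)\|^2.\tag{13}$$

Suppose first that $\|\nabla J(\boldsymbol w_i)\|>r^2$. The gradient changes by at most $T^2\mu$ per round. Its norm therefore stays above $r^2/2$ for $r^2/(2T^2\mu)$ rounds, during which $\chi=1$. Hence $\mathcal E_i\ge T^{-62}/8$.

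Otherwise, the iterates move by more than $r/16$ within $N$ rounds with probability at least $1/(32m)$. By Doob's inequality, the partial sums of $\mu(\boldsymbol s_j+\boldsymbol d_j)$ over these rounds exceed $r/32$ in norm with probability at most $(64/r)^2N\mu^2T^2\le1/(64m)$. So with probability at least $1/(64m)$ the gradient terms in (9) account for a displacement of $r/32$. Cauchy–Schwarz then gives $\mathcal E_i\ge(r/32)^2/(3T)$, which proves (13).

The oscillation of $J$ on $\mathbb B(0,D+2)$ is at most $T/2$. Summing (12), and noting that each round contributes to at most $N$ of the $\mathcal E_i$, we find
$$T^{-63}\sum_{i<i^o}\Pr\{i\text{ is active}\}\le N\big(T/2+(i^o+N)T^3\mu^2\big)\le NT.$$
The output round is thus active with probability at most $3T^{-2}\le1/(2\kappa)$.

By Assumption 2, leaving $\mathbb B(0,D)$ before round $i^o$ requires the martingale in (12) to reach $1/2$. This has probability at most $4i^o\mu^2T^4\le1/(2\kappa)$. Outside these two events the cutoff has had no effect, and FedAvg stalls at the output. Lemma 2 completes the proof of (a).

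(b) All sample counts have the same mean, and each grows by at most $E$ per round. By Kolmogorov's inequality and a union bound over the samples, the first $\kappa/\mu$ patterns fail to be fair with probability at most $4\kappa^5\mu^{1/2}\le1/\kappa$. ∎

Theorem 1 identifies the condition that should replace (2). If no $\kappa$-trap has curvature below $-\tau$, then FedAvg returns a point with $\lambda_{\min}(\nabla^2J)\ge-\tau$ in $\lceil\kappa^{C_0}/\mu\rceil$ rounds. Conversely, let $\rho$ be the Lipschitz constant of the Hessian. If some $\kappa$-trap has curvature below $-\tau-\rho/\kappa$, then FedAvg started there sees no such point for $\kappa/\mu$ rounds. Both statements hold with probability at least $1-1/\kappa$, and neither involves genericity.

**Theorem 2.** *Under the hypotheses of Lemma 3, the following holds for all $\theta\in\Theta_1$ outside a set of volume $e^{-\kappa^5}$, which may depend on $\mu$. For every initialization satisfying Assumption 2, the output $\boldsymbol w$ after $\lceil\bar\kappa^{C_0}/\mu\rceil$ rounds satisfies*
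$$\|\nabla J(\boldsymbol w)\|\le1/\kappa,\qquad\lambda_{\min}\big(\nabla^2J(\boldsymbol w)\big)\ge-1/\kappa$$
*with probability at least $1-1/\kappa$.*

*Proof.* Apply Theorem 1(a) with $\bar\kappa$ in place of $\kappa$, and use $\theta\notin\mathcal Z$. ∎

For $\mu=\bar\kappa^{-C}$, the number of rounds is polynomial in $\kappa$. The perturbation can be extremely small. If the entries of $\theta$ are independent and uniform on $[-\varsigma,\varsigma]$, with $e^{-\kappa}\le\varsigma\le M^{-1/2}$, then $\theta\in\mathcal Z$ with probability at most $e^{-\kappa^5+2\kappa^4}$. For $\varsigma=e^{-\kappa}$, the output is also second-order stationary for the nominal objective, with tolerance $2/\kappa$. For a model with $10^9$ parameters, the condition on $S$ asks for 32 rounds per epoch.

## 4. Illustrations

**The exceptional set cannot be removed.** For the two-layer logistic network used as a benchmark in [1], every sample gradient vanishes at the origin. The origin is then a strict saddle-point fixed by every pattern, and hence a trap.

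**Generic data need not have correlated negative curvature.** Let $B=L=E=\gamma=1$ and $\log_2M+2\le K\le M/2$. Write $w=(u,y)$ with $u,y\in\mathbb R^{M/2}$, and give all agents the nominal loss
$$Q^\circ(u,y)=\tfrac12\|y\|^2-(u^{\mathsf T}y)^2+(\|w\|^2-1)^4.$$
Every $(u,0)$ with $\|u\|=1$ is a saddle-point. Its only negative eigenvalue is $-1$, with eigenvector $(0,u)$.

Now perturb by $\varsigma\theta$. The component of $\nabla J_k(u,0)$ along the perturbed eigenvector is $\varsigma(0,u)^{\mathsf T}(z_k+c_k)+O(\varsigma^2)$. For almost every $\theta$, the $K-1$ differences of the leading terms are independent linear forms in $u$, so they have a transversal common zero on the sphere. By the implicit function theorem, a common zero persists for all small $\varsigma$. At that point the gradient is $O(\varsigma)$, the curvature is close to $-1$, and the noise is exactly orthogonal to the escape direction. The condition of [9] fails, while the hypotheses of Theorem 2 hold.

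**Analyticity cannot be replaced by a Lipschitz Hessian.** Let $K=2$ and $B=L=E=\gamma=1$, and on the unit ball take
$$Q_\pm(x,y)=\tfrac12x^2\mp x-\tfrac12y^2-y\,(x-\mu^{1/3})_+^3 .$$
Extend these losses so that Assumption 2 holds at the origin, and start there. By Hoeffding's inequality, the iterates remain on the segment $\{|x|\le\mu^{1/3},\,y=0\}$ for $\exp(\mu^{-1/3}/4)$ rounds with high probability.

From any point of this segment, consider the fair schedule that selects agent $+$ for $\lfloor\mu^{-3/4}\rfloor$ rounds and then alternates. It reaches $y\ge\mu^2$, after which $y$ grows by a factor of at least $1+\mu$ per round. No point of the segment is a $\kappa$-trap for $\kappa=\lceil4\log(1/\mu)\rceil$, so the conclusion of Theorem 1(a) fails for small $\mu$.

## 5. Conclusion

For analytic losses, random sampling of agents and data escapes saddle-points as well as the best fair schedule, up to polynomial factors. For generic losses, this yields second-order guarantees for FedAvg with no assumption on its noise. The exponents are large and we have not optimized them. The bounds are polynomial in $1/q$, which in general grows exponentially with $LE$. Whether Theorem 2 holds with polynomial dependence on $L$ and $E$ is left open.

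## A. Proof of Lemma 1

A word of length at most $N$ has Lipschitz constant at most $(1+\beta\kappa\mu)^N\le e^{T^2}$. We blur the starting point by drawing it uniformly from $\mathbb B(w,\zeta)$, where $\zeta=re^{-T^2}/16$. This moves every trajectory of length at most $N$ by at most $r/16$. Let $\nu_i$ be the law of the blurred iterate after $i$ random rounds. Since FedAvg stalls at $w$,
$$\nu_i\big(\mathbb B(w,r/8)\big)\ge1-\frac1{32m},\qquad i\le N.\tag{14}$$

Write $F_a\nu$ for the image of a measure and $\mathsf H$ for differential entropy. Each $\nu_i$ has a bounded density supported in $\mathbb B(0,D+2)$. Since $\nu_{i+1}=\sum_aq_aF_a\nu_i$,
$$\mathsf H(\nu_{i+1})=\sum_aq_a\mathsf H(F_a\nu_i)+\sum_aq_a\,\mathrm{KL}(F_a\nu_i\,\|\,\nu_{i+1}).$$
The change of variables formula and (8) give $\mathsf H(F_a\nu_i)\ge\mathsf H(\nu_i)-2M\beta\kappa\mu$. The uniform law maximizes entropy on a ball, so summing over $i$ yields
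$$\sum_{i<N}\sum_aq_a\,\mathrm{KL}(F_a\nu_i\,\|\,\nu_{i+1})\le M\log\frac{D+2}{\zeta}+2M\beta\kappa\mu N\le T^3.\tag{15}$$

The law after $\boldsymbol\omega_1\cdots\boldsymbol\omega_j$ is $\bar\nu_j=\frac1{n'}\sum_{i=jn}^{jn+n'-1}\nu_i$. For every pattern $a$,
$$\mathrm{TV}(F_a\bar\nu_j,\bar\nu_j)\overset{(a)}\le\frac1{n'}\sum_{i=jn}^{jn+n'-1}\mathrm{TV}(F_a\nu_i,\nu_{i+1})+\frac1{n'}\overset{(b)}\le\sqrt{\frac{T^3}{2qn'}}+\frac1{n'}\le T^2\mu^{1/4},$$
where $(a)$ shifts the averaging window by one round, and $(b)$ uses Pinsker's inequality, Jensen's inequality and (15).

Maps and Markov kernels do not increase total variation, and the block $\boldsymbol\omega_{j+1}$ takes $\bar\nu_j$ to $\bar\nu_{j+1}$. Each inserted pattern therefore adds an error of at most $T^2\mu^{1/4}$. Hence the law after $\boldsymbol\omega_1u_1\cdots\boldsymbol\omega_ju_j$ is within $T^2\mu^{1/8}$ of $\bar\nu_j$.

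By (14), all $m$ of these checkpoints lie in $\mathbb B(w,r/8)$, except with probability $1/32+mT^2\mu^{1/8}\le1/16$. Within any block $\boldsymbol\omega_ju_j$ the iterate moves by at most $2\beta\kappa h\le r/8$. Removing the blur costs another $r/16$. ∎

## B. Proof of Lemma 2

### B.1. Representing rounds by matrices

Let $\nabla^2J(w)=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_M)\,O^{\mathsf T}$ with $O$ orthogonal. We write points as $w+rOx$, so the starting point is $x=0$. Put $\mathcal C=[-\frac12,\frac12]^M$.

For a power series $\phi$ in $x$, let $\|\phi\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|\phi|$ on $\mathcal C$. For a vector field we take the largest norm of a component. By Cauchy's estimates, a holomorphic function bounded by $b$ on the polydisc $\{\max_\ell|x_\ell|\le2M\}$ has norm at most $b(1-\frac1{2M})^{-M}\le2b$. The bounds (8) hold on this polydisc, and $\chi=1$ at its real points.

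In these coordinates $F_a(x)=x+\delta_a(x)$ with $\|\delta_a\|\le2\beta t_a/r$. Let $[\cdot]$ denote truncation to degree $P$. On complex polynomials of degree at most $P$, define
$$\mathsf K_a\phi=[\phi\circ F_a],\qquad\mathsf L(\delta)\phi=[\delta\cdot\nabla\phi].$$
Expanding monomials gives $\|\mathsf L(\delta)\|\le P\|\delta\|$ and $\|\mathsf K_a-I-\mathsf L(\delta_a)\|\le(P\|\delta_a\|)^2$. The real matrix $\mathsf X_a=\log\mathsf K_a$ is therefore defined by its power series, and
$$\|\mathsf X_a\|\le T^{13}t_a,\qquad\|\mathsf X_a-\mathsf L(\delta_a)\|\le(T^{13}t_a)^2.\tag{16}$$

Let $\mathsf D=\mathsf L(-\mathrm{diag}(\lambda)x)$. It is diagonal in the monomial basis, with $\mathsf Dx^\alpha=-(\alpha\cdot\lambda)x^\alpha$. Call a word $v$ *regular* if
$$\Big|\eta\,n_{k,b}(v)-\frac h{KB}\Big|\le\mu^{1/5}\quad\text{for all }k,b.$$
Since $\|\nabla J(w)\|\le r^2$, the field $r^{-1}O^{\mathsf T}\nabla J(w+rOx)-\mathrm{diag}(\lambda)x$ is bounded on the polydisc by $r+2\beta M^3r$. Its norm is thus at most $6T^{-6}$. Together with (8) and (16), this gives for every regular word
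$$\sum_{a\in v}\|\mathsf X_a\|\le2T^{-27},\qquad\Big\|\sum_{a\in v}\mathsf X_a-h\mathsf D\Big\|\le T^{-44},\tag{17}$$
where the sums count repetitions.

Call a matrix $\mathsf B$ *admissible* if $\|\mathsf B-e^{h\mathsf D}\|<1/(20m)=T^{-41}/20$. A product $\prod_ie^{y_i\mathsf X_{a_i}}$ with complex $y_i$ is admissible whenever
$$\sum_i|y_i|\,\|\mathsf X_{a_i}\|\le T^{-26},\qquad\Big\|\sum_iy_i\mathsf X_{a_i}-h\mathsf D\Big\|\le T^{-43}.\tag{18}$$
Indeed, both the product and $e^{h\mathsf D}$ then agree with their first-order expansions up to $T^{-52}$.

For a word $u=a_1\cdots a_l$, write $F_u=F_{a_l}\circ\cdots\circ F_{a_1}$ and $\mathsf K_u=\mathsf K_{a_1}\cdots\mathsf K_{a_l}$. On $\mathcal C$, truncating $\phi\circ F_a$ changes its value by at most $2^{1-P}\|\phi\|$. If $\mathsf K_u$ satisfies (18), its partial products have norm at most 2. If also the trajectory from $x$ under $u$ stays in $\mathcal C$, telescoping gives
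$$\big|(\mathsf K_u\phi)(x)-\phi(F_u(x))\big|\le4\,l\,2^{-P}\|\phi\|.\tag{19}$$

### B.2. Unstable coordinates along a word

Call an index $\ell$ *unstable* if $\lambda_\ell\le-1/(2\kappa^2)$. Fix such an index and put $\varrho=e^{-h\lambda_\ell}>1$. By (10), $\varrho^{-m}\le e^{-P}$.

**Lemma 4.** *For admissible $\mathsf B_1,\dots,\mathsf B_m$, there are polynomials $\phi_0,\dots,\phi_m$ with*
$$\phi_{j-1}=\varrho^{-1}\mathsf B_j\phi_j,\qquad\|\phi_j-x_\ell\|\le1/19.$$
*They depend holomorphically on $(\mathsf B_1,\dots,\mathsf B_m)$, and are real when these matrices are real.*

*Proof.* Put $\mathsf A=\varrho^{-1}e^{h\mathsf D}$ and $\mathsf E_j=\varrho^{-1}\mathsf B_j-\mathsf A$. The matrix $\mathsf A$ is diagonal and positive, and fixes $x_\ell$. Let $\Pi$ project onto the monomials on which $\mathsf A\le1$. Consider the system
$$\phi_j=x_\ell+\sum_{i=j+1}^m\mathsf A^{i-j-1}\Pi\,\mathsf E_i\phi_i-\sum_{i=1}^j\mathsf A^{i-j-1}(I-\Pi)\,\mathsf E_i\phi_i,\qquad0\le j\le m.$$
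Every matrix multiplying $\mathsf E_i\phi_i$ has norm at most one. The right-hand side is therefore a contraction with constant $1/20$ in the norm $\max_j\|\phi_j\|$. Its Neumann series gives a solution with the stated bound and dependence. Subtracting consecutive equations gives $\phi_{j-1}-\mathsf A\phi_j=\mathsf E_j\phi_j$. ∎

Define $\Phi(\mathsf B_1,\dots,\mathsf B_m)=\phi_0(0)$, so that $|\Phi|\le1$.

Suppose the $\mathsf B_j$ are the matrices of words that satisfy (18) and have at most $\mu^{-2}$ letters in total. Let $x^{(j)}$ be the position after the first $j$ words. If the trajectory from $0$ stays in $\mathcal C$ up to that time, then (19) gives
$$\big|\Phi(\mathsf B_1,\dots,\mathsf B_m)-\varrho^{-j}\phi_j(x^{(j)})\big|\le8\mu^{-2}2^{-P}\le\tfrac12e^{-P/2}.\tag{20}$$
In particular, if it stays in $\mathcal C$ through all $m$ words, then
$$|\Phi(\mathsf B_1,\dots,\mathsf B_m)|\le e^{-P/2}\le\mu^{4p}.\tag{21}$$
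Both estimates use $\mu\ge e^{-\kappa}$.

### B.3. A Remez inequality on a grid

We use the following result [24]. If $f$ is a real polynomial of degree at most $k$, $V\subset\mathbb R^d$ is a convex body, and $V'\subset V$ has positive volume, then
$$\sup_V|f|\le\big(4d\,|V|/|V'|\big)^k\sup_{V'}|f|.$$

**Lemma 5.** *Let $f$ be a real polynomial of degree at most $k$ in $d$ variables, and let $Y=16d^2k^2$. If $|f|\le\epsilon$ on at least half of $\{0,\dots,Y-1\}^d$, then all coefficients of $f$ are at most $2(16d)^k\epsilon$ in absolute value.*

*Proof.* Draw $y$ uniformly from $[0,Y)^d$ and round its coordinates down one at a time. At step $i$, the restriction of $f$ to the current coordinate line either vanishes identically or has at most $k$ complex roots. These roots do not depend on $y_i$. Except with probability $4dk^2/Y=1/(4d)$, the coordinate $y_i$ is at distance at least $2dk$ from all of them. In that case, rounding multiplies $|f|$ by at least $(1-\frac1{2dk})^k$.

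Hence $|f(y)|\le2|f(\lfloor y\rfloor)|$ with probability at least $3/4$, and $|f|\le2\epsilon$ on at least a quarter of the cube. By [24], $|f|\le2(16d)^k\epsilon$ on the whole cube. Markov's inequality for polynomials gives $\sup|\partial_ig|\le(2k^2/Y)\sup|g|\le\sup|g|$ on the cube, for every $g$ of degree at most $k$. Iterating it bounds all derivatives of $f$ at the origin. ∎

### B.4. Exchanging the random word for a fair schedule

Fix a fair schedule of at most $\kappa/\mu$ rounds. Its duration is at most $\kappa^2$. Extend it by repeating the following cycle: for each $k$ and $b$, agents $k,\dots,k+L-1$ (modulo $K$) complete all $E$ steps on their $b$-th sample. One cycle uses every sample $LE$ times. Cut the extended schedule whenever its duration first reaches a multiple of $h$. By fairness, the first $m$ pieces $v_1,\dots,v_m$ are regular. We show that, for every unstable index,
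$$|\Phi(\mathsf K_{v_1},\dots,\mathsf K_{v_m})|\le2^{1-p}.\tag{22}$$

*Step 1: Insertions.* List all patterns and repeat the list $p$ times. The resulting sequence $a_1,\dots,a_l$ has length $l\le p/q$, and contains every word of length at most $p$ as a subsequence. Let $d=ml$. For $y=(y_{j,i})\in\mathbb C^d$, define
$$\mathsf U_j(y)=e^{y_{j,1}\mathsf X_{a_1}}\cdots e^{y_{j,l}\mathsf X_{a_l}}.$$
Let $Y=16d^2(8p)^2$, so that $16dY\le\mu^{-1/8}$. For $y\in\{0,\dots,Y-1\}^d$, the $\mathsf U_j(y)$ are the matrices of words $u_j(y)$ to which Lemma 1 applies.

Average the bound of Lemma 1 over this grid. With probability at least $7/8$, the random blocks are such that the trajectory under $\boldsymbol\omega_1u_1(y)\cdots\boldsymbol\omega_mu_m(y)$ stays in $\mathcal C$ for at least half of the grid points.

Given the length of a block, each $\eta\,n_{k,b}(\boldsymbol\omega_j)$ has mean $h/(KB)+O(\mu^{1/2})$ and variance at most $\kappa^2\mu$. By Chebyshev's inequality, all blocks are regular with probability at least $1/2$. Fix a realization $\omega_1,\dots,\omega_m$ with both properties.

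*Step 2: Small Taylor coefficients.* Define
$$f(y)=\Phi\big(\mathsf K_{\omega_1}\mathsf U_1(y),\dots,\mathsf K_{\omega_m}\mathsf U_m(y)\big).$$
By (16)–(18), $f$ is holomorphic and bounded by one on the polydisc $|y_{j,i}|\le\mu^{-1/2}$. It is real for real $y$. On $[0,Y]^d$, Cauchy's estimate for $s\mapsto f(sy)$ shows that $f$ differs from its Taylor polynomial of degree $8p$ by at most $(Y\sqrt\mu)^{8p}$.

By (21), that polynomial is at most $2(Y\sqrt\mu)^{8p}$ in absolute value on half of the grid. Lemma 5 then bounds every Taylor coefficient of $f$ of degree at most $8p$ by
$$4\,(16dY\sqrt\mu)^{8p}\le4\mu^{3p}.\tag{23}$$

*Step 3: Extrapolation.* If $\omega_j=b_1\cdots b_e$ and $v_j=b'_1\cdots b'_{e'}$, put
$$\mathsf C_j(s)=e^{-s\mathsf X_{b_e}}\cdots e^{-s\mathsf X_{b_1}}\;e^{s\mathsf X_{b'_1}}\cdots e^{s\mathsf X_{b'_{e'}}},$$
and define
$$\psi(s)=\Phi\big(\mathsf K_{\omega_1}\mathsf C_1(s),\dots,\mathsf K_{\omega_m}\mathsf C_m(s)\big).$$
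The exponents in the $j$-th argument add up to $(1-s)\sum_{a\in\omega_j}\mathsf X_a+s\sum_{a\in v_j}\mathsf X_a$. By (17), condition (18) holds for $|s|\le2$. Thus $\psi$ is holomorphic and bounded by one on this disc. Moreover $\mathsf K_{\omega_j}\mathsf C_j(1)=\mathsf K_{v_j}$, so $\psi(1)$ is the quantity in (22).

The products $\mathsf C_j$ have at most $\mu^{-2}$ factors in total. Give each factor its own variable in place of $\pm s$. A monomial of degree $k\le p$ in these variables involves at most $p$ factors, and its coefficient is unchanged when all other variables are set to zero. The remaining function is a restriction of $f$ to a coordinate subspace, by the subsequence property in Step 1. The coefficient therefore obeys (23).

There are at most $\mu^{-2k}$ monomials of degree $k$. Hence, for $k\le p$, the $k$-th Taylor coefficient of $\psi$ is at most $4\mu^p$ in absolute value. For $k>p$, it is at most $2^{-k}$ by Cauchy's estimate. It follows that
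$$|\psi(1)|\le4(p+1)\mu^p+2^{-p}\le2^{1-p},$$
which is (22).

### B.5. The schedule does not escape

Let $x^{(j)}$ now be the position after $v_1\cdots v_j$. We show by induction that $\|x^{(j)}\|_\infty\le1/4$ as long as $jh\le2\kappa^2$. These blocks contain the original schedule.

A block moves the point by at most $2h\beta/r\le1/4$. By the induction hypothesis, the trajectory therefore stays in $\mathcal C$ through block $j$.

If $\ell$ is unstable, then Lemma 4, (20) and (22) give
$$|x^{(j)}_\ell|\le\tfrac1{19}+e^{2\beta\kappa^2}\big(2^{1-p}+e^{-P/2}\big)\le\tfrac14,$$
because $p=\beta\kappa^3$.

If $\ell$ is not unstable, apply (19) with $\phi=x_\ell$. By admissibility, $x^{(i)}_\ell$ differs from $e^{-h\lambda_\ell}x^{(i-1)}_\ell$ by at most $1/(20m)$ plus the truncation error. Errors are amplified by at most a factor $e$ over a duration of $2\kappa^2$. Hence
$$|x^{(j)}_\ell|\le e\,\big(\tfrac1{20}+e^{-P/2}\big)\le\tfrac14.$$

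This completes the induction. The schedule stays within distance $r\sqrt M/2\le1/\kappa$ of $w$. Since it was an arbitrary fair schedule, $w$ is a $\kappa$-trap. ∎

## C. Proof of Lemma 3

We use the original maps, without the cutoff. The set $\mathcal Z$ is compact, since it is the projection of a set of pairs $(\theta,w)$ defined by closed conditions in a compact domain.

By divisibility, there is an epoch $a_1\cdots a_S$ in which all steps are completed and every sample is used exactly once. Put $G_j=F_{a_j}\circ\cdots\circ F_{a_1}$ and $G=G_S$. Let $s=\lceil\log_2M\rceil+1$, so that $s<S$ and $2^s\ge2M$.

*Step 1: Perturbations that leave the epoch unchanged.* Let $\xi=(\xi_1,\dots,\xi_s)$ range over $\Xi=[0,\mu^2]^{Ms}$, and set $\xi_j=0$ for $j=0$ and $j>s$. For each round $j$ of the epoch, make two changes to $\theta$:

- Add $\xi_{j-1}$ to the shift of every sample used in that round.
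- Subtract $(\xi_j-\xi_{j-1})/(L\eta)$ from the tilt of the last sample used by each agent in that round.

This has the form $\theta\mapsto\theta+A\xi$ for a fixed linear map $A$, and $A\xi\in\Theta_1$. The local step-size in (3) is $L\eta$, and averaging commutes with translation. The map of round $j$ therefore becomes $F_{a_j}(\cdot-\xi_{j-1})+\xi_j$. Consequently $G_j$ becomes $G_j+\xi_j$, while $G$ does not change.

Fix $\theta\in\Theta_2$. We bound the fraction of $\xi\in\Xi$ for which $\theta+A\xi\in\mathcal Z$.

*Step 2: A thin set that does not depend on $\xi$.* Let $\sigma=KB\eta$ be the duration of an epoch. By (8), on $\mathbb B(0,D+1)$,
$$\|\nabla G-I+\sigma\nabla^2J\|\le\kappa^{O(1)}\sigma^2.\tag{24}$$
For a grid point $\bar w\in\mu\mathbb Z^M\cap\mathbb B(0,D+\frac12)$, let $H$ be the symmetric part of $(\nabla G(\bar w)-I)/\sigma$, and let $\lambda$ be its largest eigenvalue. Retain only the grid points with $\lambda\ge1/(2\kappa)$. There are at most $e^{2\kappa^2}$ of them. For each one, define
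$$\epsilon=\frac1{\beta\kappa^9},\qquad n_0=\lceil\kappa^8/\sigma\rceil,\qquad\Lambda=(1+\sigma\lambda)^{n_0}\ge e^{\kappa^7/4},$$
$$\Sigma_0=\{x:\ G^i(x)\in\mathbb B(\bar w,\epsilon)\text{ for }0\le i\le n_0\}.$$

On $\mathbb B(\bar w,\epsilon)$, relation (24) gives $\|\nabla G-I-\sigma H\|\le2\sigma\kappa^{-9}$. Consider two orbits of $G$ that remain in this ball before time $i\le n_0$. Expanding the product of their averaged Jacobians shows that their difference $\Delta_i$ satisfies
$$\|\Delta_i-(I+\sigma H)^i\Delta_0\|\le\Lambda(e^{4/\kappa}-1)\|\Delta_0\|\le\tfrac12\Lambda\|\Delta_0\|.\tag{25}$$
Thus every line parallel to a top eigenvector of $H$ meets $\Sigma_0$ in a set of diameter at most $4\epsilon/\Lambda$. It follows that $|\Sigma_0|\le1/\Lambda$.

*Step 3: Squaring the volume.* For $j=1,\dots,s$, define
$$\Sigma_j=\{x\in\Sigma_{j-1}:\ G_j(x)+\xi_j\in\Sigma_{j-1}\}.$$
The set $\Sigma_{j-1}$ does not depend on $\xi_j$, so Fubini's theorem gives
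$$\int_{\mathbb R^M}|\Sigma_j|\,d\xi_j=|\Sigma_{j-1}|^2.$$
Hence $|\Sigma_j|\le\Lambda^{1/4}|\Sigma_{j-1}|^2$, unless $\xi_j$ lies in a set of volume at most $\Lambda^{-1/4}$. Outside a fraction $s\Lambda^{-1/4}\mu^{-2M}$ of $\Xi$, this holds for all $j$, and then
$$|\Sigma_s|\le\big(\Lambda^{1/4}|\Sigma_0|\big)^{2^s}\le\Lambda^{-3M/2}.\tag{26}$$
By a union bound, (26) holds at all retained grid points, outside a fraction $e^{-\kappa^6}$ of $\Xi$.

*Step 4: A saddle trap contradicts (26).* Suppose $\theta+A\xi\in\mathcal Z$, with trap $w$, and let $\bar w$ be a nearest grid point. Applying (24) to this instance shows that $\bar w$ is retained.

A point $x$ lies in $\Sigma_s$ exactly when $F(x)\in\Sigma_0$ for each of the maps
$$F=(G_1+\xi_1)^{e_1}\circ\cdots\circ(G_s+\xi_s)^{e_s},\qquad e\in\{0,1\}^s.$$
Each $F$ is 2-Lipschitz near $w$. For the instance $\theta+A\xi$, it is the map of a word that uses no sample more than $s$ times. This word, followed by $n_0$ epochs, is a fair schedule of at most $2\kappa^8/\mu\le\bar\kappa/\mu$ rounds. Since $w$ is a $\bar\kappa$-trap,
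$$G^i(F(w))\in\mathbb B(w,1/\bar\kappa)\subset\mathbb B(\bar w,\epsilon/2),\qquad0\le i\le n_0.$$

By (25) and induction on $i$, we get $F(x)\in\Sigma_0$ whenever $\|x-w\|\le\epsilon/(8\Lambda)$. So $\Sigma_s$ contains a ball of this radius, and
$$|\Sigma_s|\ge\Big(\frac{\epsilon}{8M\Lambda}\Big)^M>\Lambda^{-3M/2}.$$
Thus $\xi$ belongs to the exceptional fraction of Step 3.

*Step 5: Integration.* The inclusion $\theta+A\xi\in\mathcal Z$ forces $\theta\in\Theta_2$. By Fubini's theorem and translation invariance,
$$|\mathcal Z|=\int_{\Theta_2}\frac{|\{\xi\in\Xi:\theta+A\xi\in\mathcal Z\}|}{|\Xi|}\,d\theta\le4^{2KBM}e^{-\kappa^6}\le e^{-\kappa^5}.\qquad∎$$
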